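\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\def\Re{\mathbb{R}}
\def\S{\mathbb{S}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\bT{\overline{\Theta}}
\def\bX{\overline{X}}
\def\bw{\overline{w}}
\def\one{\mathbf{1}}
\def\tr{{\rm tr}\,}
\def\Diag{{\rm Diag}}
\newcommand{\off}[1]{\|#1\|_{\rm off}}

\begin{document}

\title{\bf Worst-Case Error Bound Constants and Proximal Point Lower Bounds for Fused Multiple Graphical Lasso Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear convergence of the regularized proximal point algorithm for the fused multiple graphical Lasso rests on an error bound with an unspecified constant. This paper studies how large that constant can be. For correlation matrices of order $p\ge3$ and a sparsity parameter $0<\lambda_1\le 1/10$, its worst case has exact order $p^2/\lambda_1^2$, regardless of the number of classes and of the fusion parameter $\lambda_2$. For the pure fusion model $\lambda_1=0$, $\lambda_2=1$, two classes and three classes behave very differently. On covariance matrices with bounded integer entries, the constant is at most $2^{p^{O(1)}}$ for two classes. For three classes with unequal variances it can be $2^{2^{\Omega(p)}}$, which is optimal up to a factor $\log p$ in the top exponent. On these instances the algorithm, started from identity matrices with fixed tolerances and geometrically growing proximal parameters, needs exponentially many outer iterations. We also show that solvability of the pure fusion model is decidable in polynomial time for two classes, while for three classes its failure is polynomially equivalent to exact semidefinite feasibility.
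\end{abstract}

\section{Introduction}
A Gaussian graphical model records conditional independence as zeros of a precision matrix, and the graphical Lasso estimates this matrix by penalized likelihood \citep{banerjee}. When the observations come from several related classes, one can estimate all the precision matrices together and penalize their differences \citep{danaher,yang}. Let $S^{(1)},\dots,S^{(L)}$ be the $p\times p$ sample covariance matrices, where $p,L\ge2$. Throughout the paper they are positive semidefinite and have positive diagonal entries. The fused multiple graphical Lasso (FGL) problem is
\begin{equation}\label{model}
\min_{\Theta}\ F(\Theta):=\sum_{l=1}^L\big(-\log\det\Theta^{(l)}+\langle S^{(l)},\Theta^{(l)}\rangle\big)+\cP(\Theta),
\end{equation}
where, with $\lambda_1,\lambda_2\ge0$ and $\off{A}:=\sum_{i\ne j}|A_{ij}|$,
\begin{equation}\label{reg}
\cP(\Theta)=\lambda_1\sum_{l=1}^L\off{\Theta^{(l)}}+\lambda_2\sum_{l=1}^{L-1}\off{\Theta^{(l)}-\Theta^{(l+1)}}.
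\end{equation}

\citet{zhang} solve \eqref{model} by a regularized proximal point algorithm (rPPA). They assume that the Karush--Kuhn--Tucker (KKT) system has a solution (their Assumption~2.1) and prove that the distance to it is locally at most a constant $\kappa$ times the KKT residual (their Proposition~2.3). They deduce the asymptotic rate $\kappa/\sqrt{\kappa^2+\sigma^2}$ for the proximal parameter $\sigma$ (their Theorem~3.1). This guarantee is useful once $\sigma$ is comparable to $\kappa$, but the proof gives no estimate of $\kappa$. It is therefore natural to ask whether $\kappa$ can be bounded in terms of the data, and whether the assumption can be replaced by a condition that is easy to test.

Earlier work answers parts of these questions. \citet[Theorem 2.1]{yang} proved that \eqref{model} is solvable when the parameters are positive, so the assumption is a restriction only at $\lambda_1=0$. For one graph with a penalized diagonal, \citet{banerjee} bounded the spectral norm of the solution by $p/\lambda_1$, and \citet{guillot} derived explicit convergence rates from bounds of this kind. Existence for one graph under more general penalties was studied by \citet{carter}. For general semidefinite programs, doubly exponential behavior is known from an example of Khachiyan \citep{porkolab,ramana,pataki}. Exact semidefinite feasibility is at least as hard as comparing numbers given by arithmetic circuits \citep{tarasov}, and no polynomial algorithm is known for it. We are not aware of earlier worst-case lower bounds on $\kappa$, or of hardness results for the solvability of \eqref{model}.

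In this paper, we prove the following results about the best constant $\kappa^*$.
\begin{itemize}[itemsep=0ex,leftmargin=5ex]
\item[(i)] For correlation matrices, $p\ge3$ and $0<\lambda_1\le1/10$, the worst-case value of $\kappa^*$ lies between $p^2/(90\lambda_1)^2$ and $108p^2/\lambda_1^2$, for every $L$ and $\lambda_2$ (Theorem~\ref{thm:sparse}).
\item[(ii)] Let $\lambda_1=0$ and $\lambda_2=1$, and consider solvable instances with bounded integer entries. If $L=2$, then $\kappa^*\le2^{p^{O(1)}}$. If $L\ge3$ is fixed, the worst case lies between $2^{2^{\Omega(p)}}$ and $2^{2^{O(p\log p)}}$ (Theorems~\ref{thm:upper} and~\ref{thm:double}).
\item[(iii)] Let $\lambda_1=0<\lambda_2$ and let the data be integral. Solvability is decidable in polynomial time if $L=2$. For each fixed $L\ge3$, unsolvability is polynomially equivalent to exact semidefinite feasibility (Theorems~\ref{thm:upper} and~\ref{thm:sdp}).
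\item[(iv)] These constants limit the algorithm itself (Theorem~\ref{thm:ppa}). On the three-class instances in (ii), rPPA needs $2^{\Omega(p)}$ outer iterations to reach relative error $1/2$, provided that the starting point, the tolerances and the proximal parameters obey the growth bounds of Corollary~\ref{cor:ppa}.
\end{itemize}
The three-class instances have variances that differ between the classes. This cannot be avoided, as we explain at the end of Section~\ref{sec:double}.

There are two main difficulties.
\begin{itemize}[itemsep=0ex,leftmargin=5ex]
\item[(a)] The duality argument for one graph controls only a sum over all classes, and so loses a factor $L$. We remove this factor by summing the optimality conditions over a suitable interval of classes.
\item[(b)] A semidefinite program can have arbitrary linear constraints. At $\lambda_1=0$, in contrast, the solvability of \eqref{model} depends only on the ranges of the matrices $S^{(l)}$. For two classes this forces the recession cone to split into independent rays. For three classes we build small instances that carry one variable or one $2\times2$ semidefinite block, and we connect them by mixing pairs of coordinates.
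\end{itemize}

The paper is organized as follows. Section~2 relates $\kappa^*$ to the size of the solution. Section~3 treats $\lambda_1>0$, and Section~4 treats $\lambda_1=0$. Section~5 derives the lower bounds for rPPA, and Section~6 concludes.

\medskip\noindent
{\bf Notations.} $\S^p$ is the space of real symmetric $p\times p$ matrices, and $\mathcal{Y}:=(\S^p)^L$. For elements of $\mathcal Y$, inverses and the relations $\succeq$, $\succ$ are understood componentwise. Traces and inner products are summed over the components, and $\lambda_{\min}$ is the least eigenvalue of any component. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The unit vectors are $e_i$, the all-ones vector is $\one$, and $[A;B]$ is $A$ stacked above $B$. We put $\omega_k:=2^{-2^k}$, so that $\omega_0=1/2$ and $\omega_{k+1}=\omega_k^2$.

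\section{Preliminaries}
We use one result from real algebraic geometry. It follows from the degree and bit-size bounds for quantifier elimination \citep[Theorem 14.16]{bpr} and Cauchy's bounds for the roots of a polynomial.

\begin{proposition}\label{prop:qe}
Let $\Phi(t,x)$, with $(t,x)\in\Re\times\Re^m$ and $m\ge1$, be a Boolean combination of polynomial inequalities of degree at most $d$, $d\ge2$, whose coefficients are integers of at most $\tau$ bits. Then every nonzero boundary point $t$ of $\{t\mid\exists x\ \Phi(t,x)\}$ satisfies $\big|\log|t|\big|\le\tau d^{O(m)}$.
\end{proposition}

In applications of this result, semidefiniteness is expressed through the principal minors.

\subsection{Existence and Size of the Solution}
By strict convexity, \eqref{model} has at most one solution $\bT$. If it exists, we set
$$
\bX:=\bT^{-1},\qquad\beta:=\max_l\|\bT^{(l)}\|_2,\qquad\xi:=\max_l\|\bX^{(l)}\|_2 .
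$$
We also define
$$
\nu:=\min\{\langle S,D\rangle+\cP(D)\mid D\in\mathcal Y,\ D\succeq0,\ \tr D=1\}\ge0.
$$
For one graph, this quantity appears in the proof of Lemma~2.2 of \citet{yang}.

\begin{proposition}\label{prop:nu}
Problem \eqref{model} is solvable if and only if $\nu>0$. In that case $1/\nu\le\beta\le pL/\nu$, the matrices $\bX^{(l)}$ and $S^{(l)}$ have the same diagonal, and $\xi\le p\max_{l,i}S^{(l)}_{ii}$.
\end{proposition}
\begin{proof}
If $\nu>0$, then $F(\Theta)\ge\nu\,\tr\Theta-\sum_l\log\det\Theta^{(l)}$, so $F$ has compact sublevel sets. Conversely, let $\bT$ be a solution, so that $\bX-S\in\partial\cP(\bT)$. Since $\cP$ is a seminorm,
\begin{equation}\label{euler}
\langle\bX,D\rangle\le\langle S,D\rangle+\cP(D)\quad\forall\,D\in\mathcal Y,\qquad \langle S,\bT\rangle+\cP(\bT)=pL .
\end{equation}
The inequality gives $\nu\ge\lambda_{\min}(\bX)=1/\beta$, and the equality gives $\nu\,\tr\bT\le pL$. Taking $D$ diagonal shows that the diagonals agree. Hence $\|\bX^{(l)}\|_2\le\tr S^{(l)}$.
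\end{proof}

\subsection{Two-Sided Estimates of the Error Bound Constant}
For $w=(\Theta,\Omega,X)\in\mathcal Y^3$ with $\Omega\succ0$, the KKT operator used by \citet{zhang} is
$$
\cT(w)=\big(S-X+\partial\cP(\Theta)\big)\times\{X-\Omega^{-1}\}\times\{\Theta-\Omega\}.
$$
It is monotone. It has a zero exactly when \eqref{model} is solvable, and the zero is then $\bw=(\bT,\bT,\bX)$. Let $\kappa^*$ be the infimum of all $\kappa$ for which there is $\varrho>0$ such that
\begin{equation}\label{eb}
\|w-\bw\|\le\kappa\|\Delta\|\qquad\hbox{whenever }\Delta\in\cT(w)\hbox{ and }\|\Delta\|\le\varrho .
\end{equation}

\begin{proposition}\label{prop:kappa}
If \eqref{model} is solvable, then $\beta^2/(2pL)\le\kappa^*\le12\max\{\beta,\xi\}^2$.
\end{proposition}
\begin{proof}
Put $m=\max\{\beta,\xi\}$, and note that $m\ge1$. Let $\Delta=(\Delta_1,\Delta_2,\Delta_3)\in\cT(w)$ with $d:=\|\Delta\|\le1/(6m)$. Set $U=\Omega-\bT$, $G=\bX-\Omega^{-1}$ and $s=\max\{\|U\|,\|G\|\}$. Componentwise we have $G=\bX U\Omega^{-1}$ and $U=\bT G\Omega$, and the components of $\Omega$ and $\Omega^{-1}$ have spectral norm at most $m+s$. Therefore
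$$
\langle G,U\rangle\ge\frac{s^2}{m(m+s)}.
$$
Next, $w-\bw=(U+\Delta_3,\,U,\,\Delta_2-G)$. Monotonicity of $\partial\cP$ gives $\langle\Delta_1+\Delta_2-G,\,U+\Delta_3\rangle\ge0$, whence $\langle G,U\rangle\le2ds+d^2$. If $s>d$, we obtain $s\le3dm(m+s)\le3dm^2+s/2$. Thus $s\le6m^2d$ in every case, and $\|w-\bw\|\le\sqrt3s+d\le12m^2d$.

For the lower bound, let $H=\bT/\|\bT\|$ and $t>0$. By Proposition~\ref{prop:nu}, the function $F+t\langle H,\cdot\rangle$ has a minimizer $\Theta_t$, and $(-tH,0,0)\in\cT(\Theta_t,\Theta_t,\Theta_t^{-1})$. Put $n=pL$ and $a=t\|\bT\|$. By \eqref{euler}, $F(\theta\bT)=F(\bT)+n(\theta-1-\log\theta)$ for $\theta>0$. Comparing $\Theta_t$ with $\theta\bT$ for $\theta=n/(n+a)$ yields
$$
F(\bT)+a-t\|\Theta_t-\bT\|\le F(\Theta_t)+t\langle H,\Theta_t\rangle\le F(\bT)+n\log(1+a/n).
$$
Hence $\liminf_{t\downarrow0}\|\Theta_t-\bT\|/t\ge\|\bT\|^2/(2n)\ge\beta^2/(2pL)$.
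\end{proof}

\section{Problems with a Sparsity Penalty}
If $\lambda_1>0$, then $\nu>0$. Indeed, any $D\succeq0$ with $\langle S,D\rangle+\cP(D)=0$ is diagonal, and hence zero. We now determine the order of $\kappa^*$ in this case.

\begin{theorem}\label{thm:sparse}
Let $\lambda_1>0$, and let $L$ and $\lambda_2\ge0$ be arbitrary.
\begin{itemize}[itemsep=0ex]
\item[\rm(a)] If all $S^{(l)}_{ii}$ lie in $[a,b]$ with $a>0$, then $\beta\le1/a+(1+\sqrt{b/a})\,p/\lambda_1$. In particular, $\kappa^*\le108p^2/\lambda_1^2$ for correlation matrices and $\lambda_1\le1$.
\item[\rm(b)] If $p\ge3$ and $\lambda_1\le1/10$, there are correlation matrices for which $\beta\ge p/(90\lambda_1)$ and $\kappa^*\ge p^2/(90\lambda_1)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $n_l=\off{\bT^{(l)}}$ and $t_l=\off{\bT^{(l)}-\bT^{(l+1)}}\ge|n_l-n_{l+1}|$. We first show that
\begin{equation}\label{nl}
\max_ln_l\le2p/\lambda_1 .
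\end{equation}
The optimality conditions read $\bX^{(l)}=S^{(l)}+\lambda_1G^{(l)}+\lambda_2(Z^{(l)}-Z^{(l-1)})$. Here $G^{(l)}$ and $Z^{(l)}$ are subgradients of $\off{\cdot}$ at $\bT^{(l)}$ and at $\bT^{(l)}-\bT^{(l+1)}$, and $Z^{(0)}=Z^{(L)}=0$. Taking inner products with $\bT^{(l)}$ gives
\begin{equation}\label{local}
p\ge\lambda_1n_l+\lambda_2\langle Z^{(l)}-Z^{(l-1)},\bT^{(l)}\rangle .
\end{equation}
Let $n_k$ be the largest of the $n_l$; we may assume that $n_k>0$. Let $\{i,\dots,j\}$ be the maximal interval containing $k$ on which $n_l>n_k/2$. The inner products in \eqref{local}, summed over this interval, equal
$$
\Big(\sum_{l=i}^{k-1}t_l-\langle Z^{(i-1)},\bT^{(i)}\rangle\Big)+\Big(\sum_{l=k}^{j-1}t_l+\langle Z^{(j)},\bT^{(j)}\rangle\Big).
$$
The second bracket is nonnegative if $j=L$. If $j<L$, it equals
$$
\sum_{l=k}^{j}t_l+\langle Z^{(j)},\bT^{(j+1)}\rangle\ge(n_k-n_{j+1})-n_{j+1}\ge0 .
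$$
Similarly, the first bracket is nonnegative if $i=1$, and is at least $n_k-2n_{i-1}\ge0$ otherwise. Averaging \eqref{local} over the interval gives $p\ge\lambda_1n_k/2$, which is \eqref{nl}.

Now fix a class and omit its index. By \eqref{nl} and symmetry, $r_i:=\sum_{j\ne i}|\bT_{ij}|\le p/\lambda_1$. We have $(\bX\,\bT)_{ii}=1$, $\bX_{ii}\in[a,b]$ and $|\bX_{ij}|\le(b\bX_{ii})^{1/2}$, so $\bT_{ii}\le1/a+\sqrt{b/a}\,r_i$. Gershgorin's theorem gives the bound on $\beta$. For $a=b=1$ and $\lambda_1\le1$ we get $\max\{\beta,\xi\}\le3p/\lambda_1$, and Proposition~\ref{prop:kappa} applies.

(b) Write $\lambda=\lambda_1$. Let $n$ be the even number in $\{p-2,p-1\}$, so that $n\ge p/2$. We construct a matrix of order $n+1$; if $p=n+2$, an uncorrelated variable is appended. Split the coordinates of $\Re^n$ into pairs. Let $\Pi$ be the projection that averages each pair, and let $\Pi_0=\one\one^T/n$. Put $\alpha=16/9-4\lambda-2\lambda/n>1$ and
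$$
C=4\lambda\Pi+\lambda\Pi_0+\alpha(I-\Pi),\qquad
X=\begin{pmatrix}1&-\one^T/3\\-\one/3&\one\one^T/9+C\end{pmatrix}\succ0 .
$$
The diagonal entries of $C$ equal $8/9$, so $X$ has unit diagonal. Since $C\one=5\lambda\one$,
$$
\Theta:=X^{-1}=\begin{pmatrix}1+\frac{n}{45\lambda}&\frac{\one^T}{15\lambda}\\[2pt]\frac{\one}{15\lambda}&C^{-1}\end{pmatrix},\qquad
C^{-1}=\frac{\Pi}{4\lambda}-\frac{\Pi_0}{20\lambda}+\frac{I-\Pi}{\alpha}.
$$
An entry of $C^{-1}$ between two different pairs equals $-1/(20\lambda n)<0$. The off-diagonal entry within a pair is at least $1/(10\lambda)-1/(2\alpha)>0$. Hence the off-diagonal sign matrix of $\Theta$ is
$$
G=\begin{pmatrix}0&\one^T\\\one&4\Pi-I-\one\one^T\end{pmatrix}.
$$
Set $S^{(l)}=X-\lambda G$ for all $l$. This matrix has unit diagonal, and the Schur complement of its first entry is
$$
\lambda(1/3-\lambda)\one\one^T+\lambda\Pi_0+\alpha(I-\Pi)+\lambda I\succ0 .
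$$
So it is a correlation matrix. The optimality conditions hold at $\bT=(\Theta,\dots,\Theta)$ with $Z=0$, and $\beta\ge n/(45\lambda)\ge p/(90\lambda)$.

Let $v$ be a unit eigenvector of $\Theta$ for $\beta$, and let every component of $\Theta_t$ be $\Theta+tvv^T$. For small $t>0$ the sign matrix is still $G$, so $(0,\bX-\Theta_t^{-1},0)\in\cT(\Theta_t,\Theta_t,\bX)$. This residual has norm $\sqrt L\,t/(\beta(\beta+t))$, while the distance to $\bw$ is $\sqrt{2L}\,t$. Thus $\kappa^*\ge\beta^2$.
\end{proof}

\section{Problems without a Sparsity Penalty}
In this section $\lambda_1=0<\lambda_2$, unless stated otherwise. Define
$$
\begin{array}{l}
\cN:=\{D\in\mathcal Y\mid S^{(l)}D^{(l)}=0\hbox{ and }D^{(l)}-D^{(1)}\hbox{ is diagonal for all }l\},\\[3pt]
\cC:=\{D\in\cN\mid D\succeq0\}.
\end{array}
$$
By Proposition~\ref{prop:nu}, problem \eqref{model} is solvable if and only if $\cC=\{0\}$. This requires $\sum_lS^{(l)}\succ0$, because a common null vector $v$ gives $(vv^T,\dots,vv^T)\in\cC$.

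\subsection{Upper Bounds and the Case of Two Classes}
\begin{theorem}\label{thm:upper}
Let $\lambda_1=0<\lambda_2$, and let the entries of $S$ be integers of absolute value at most $2^\tau$, $\tau\ge1$.
\begin{itemize}[itemsep=0ex]
\item[\rm(a)] Every solvable instance satisfies $\kappa^*\le\max\{1,\lambda_2^{-2}\}\,2^{\tau p^{O(Lp)}}$.
\item[\rm(b)] If $L=2$, solvability is decidable in polynomial time, and every solvable instance satisfies $\kappa^*\le\max\{1,\lambda_2^{-2}\}\,2^{\tau p^{O(1)}}$.
\end{itemize}
\end{theorem}
\begin{proof}
The value of $\nu$ is at least $\min\{1,\lambda_2\}$ times its value at $\lambda_2=1$. By Propositions~\ref{prop:nu} and~\ref{prop:kappa}, it suffices to bound $\nu$ from below when $\lambda_2=1$ and $0<\nu\le1$. Let
$$
\delta:=\min\{-\lambda_{\min}(D)\mid D\in\cN,\ \|D\|=1\}\in(0,1],
$$
with $\delta:=1$ if $\cN=\{0\}$. Let $D$ attain $\nu$. Then
$$
\|S^{(l)}D^{(l)}\|^2\le\|S^{(l)}\|_2\,\|D^{(l)}\|_2\,\langle S^{(l)},D^{(l)}\rangle\le p2^\tau\nu,\qquad\off{D^{(l)}-D^{(1)}}\le\nu .
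$$
The equations defining $\cN$ have integer coefficients. By Cramer's rule, there is $D'\in\cN$ with $\epsilon:=\|D-D'\|\le2^{\tau(pL)^{O(1)}}\sqrt\nu$. From $\lambda_{\min}(D')\ge-\epsilon$ we get $\delta\|D'\|\le\epsilon$. Thus $(pL)^{-1/2}\le\|D\|\le2\epsilon/\delta$, and
\begin{equation}\label{nudelta}
\nu\ge\delta^2\,2^{-\tau(pL)^{O(1)}} .
\end{equation}

(a) Since $\sum_lS^{(l)}\succ0$, an element of $\cN$ with equal components is zero. Hence $\dim\cN\le(L-1)p$. If $\cN\ne\{0\}$, parametrize it as $D(x)$ by an integer basis whose entries have $\tau(pL)^{O(1)}$ bits. Then
$$
[\delta,\infty)=\{t\mid\exists x:\ \|D(x)\|^2=1,\ D^{(l)}(x)+tI\succeq0\hbox{ for all }l\}.
$$
Proposition~\ref{prop:qe} gives $\log(1/\delta)\le\tau p^{O(Lp)}$, and \eqref{nudelta} completes the proof of (a).

(b) If $T=S^{(1)}+S^{(2)}$ is singular, the problem is unsolvable. Otherwise put $Q=S^{(1)}T^{-1}$. Let $D\in\cN$ and $D^{(1)}-D^{(2)}=\Diag(d)$. Then $\Diag(d)S^{(1)}=-D^{(2)}S^{(1)}=-D^{(2)}T$, so
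\begin{equation}\label{two}
D^{(1)}=\Diag(d)(I-Q),\qquad D^{(2)}=-\Diag(d)Q .
\end{equation}
Conversely, the pair \eqref{two} belongs to $\cN$ if and only if
\begin{equation}\label{deq}
d_iQ_{ij}=d_jQ_{ji}\quad\hbox{and}\quad d_i(Q-Q^2)_{ij}=0\qquad\hbox{for all }i,j .
\end{equation}
Join $i$ and $j$ by an edge when $Q_{ij}Q_{ji}\ne0$. For $i$ and $j$ in different connected components, the first equation in \eqref{deq} says that both of its sides vanish. So the system \eqref{deq} decouples over the components, and the matrices \eqref{two} are block diagonal. On a component, $d$ is determined by any one of its entries.

It follows that $\cN$ has a basis $A_1,\dots,A_m$, $m\le p$, supported on disjoint diagonal blocks. This basis can be computed in polynomial time, with integer entries of $\tau p^{O(1)}$ bits. We regard each $A_k$ as a symmetric matrix of order $2p$. Then $\cC=\{0\}$ if and only if every $A_k$ is indefinite, which can be tested in polynomial time.

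Suppose that this is the case. The product of the nonzero eigenvalues of $A_k$ is a nonzero integer, so each of them has modulus at least $\|A_k\|^{1-2p}$. A unit element of $\cN$ has a block of norm at least $p^{-1/2}$. If $m\ge1$, we conclude that $\delta\ge p^{-1/2}\min_k\|A_k\|^{-2p}\ge2^{-\tau p^{O(1)}}$. Now apply \eqref{nudelta}.
\end{proof}

Exponential growth does occur for two classes. Take $S^{(1)}=S^{(2)}=UU^T$, where $U$ is bidiagonal with $1$ on the diagonal and $2$ above it. Then $\bT=S^{-1}$ and $\beta\ge4^{p-1}$.

\subsection{Encoding Convex Quadratic Systems in Three Classes}
The cone $\cC$ depends only on the ranges of the $S^{(l)}$, so we work with subspaces. A \emph{triple} $V=(V_1,V_2,V_3)$ consists of three subspaces of a coordinate space whose sum is the whole space. Its cone is
$$
\cC(V):=\{D\succeq0\mid D^{(l)}V_l=0\hbox{ and }E^{(l)}:=D^{(l)}-D^{(3)}\hbox{ is diagonal},\ l=1,2,3\}.
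$$
The \emph{value} of $D$ at coordinate $i$ is $\pi_i:=(E^{(1)}_{ii},E^{(2)}_{ii})^T$. The values determine $D$, because
\begin{equation}\label{det}
D^{(3)}v=-E^{(l)}v\qquad\hbox{for all }v\in V_l,\ l=1,2,3 .
\end{equation}
Given an integer spanning set of $V_l$, let $S^{(l)}$ be the sum of $vv^T$ over this set. Then $\cC=\cC(V)$. Call a coordinate \emph{regular} if each $V_l$ contains a vector that is nonzero there. The $S^{(l)}$ have positive diagonals exactly when all coordinates are regular.

We repeatedly use the following test.
\begin{itemize}
\item[($\ast$)] Let $A$ be symmetric and vanish on a subspace whose projection to a set $K$ of coordinates is onto. If the principal submatrix of $A$ outside $K$ is positive semidefinite, then $A\succeq0$.
\end{itemize}
Indeed, subtracting an element of the subspace makes any vector vanish on $K$ without changing the quadratic form.

We need two kinds of triples. Each has distinguished coordinates, called \emph{ports}.

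A \emph{wire of type $l\in\{1,2\}$} has two coordinates $0,0'$ and $q$ ports. Its subspaces are
$$
V_3=\one^\perp,\qquad V_l={\rm span}\{v\},\qquad V_{3-l}={\rm span}\{e_0-e_{0'}\},
$$
where $v_0=q+2$ and all other entries of $v$ are $-1$. Since $\one^Tv=1$, this is a triple. The coordinates $0$ and $0'$ are regular.

A \emph{cell} has three coordinates followed by $q\le5$ ports, which carry labels $g_1,\dots,g_q\in\{e_1,e_2,e_1-e_2\}\subset\Re^2$. Let $W$ have the rows $(1,1),(1,0),(0,1),g_1^T,\dots,g_q^T$. The subspaces are $V_3=\ker W^T$ and $V_l={\rm span}\{v^l\}$ for $l=1,2$, where
$$
v^l=[7;\,-f_l;\,-\one],\qquad f_l=(7,7)^T-e_l-\textstyle\sum_ig_i .
$$
Both entries of $f_l$ are positive. Since $W^Tv^l=e_l$, this is a triple. All its coordinates are regular, because each row of $W$ is a combination of the other rows.

\begin{lemma}\label{lem:parts}
\begin{itemize}[itemsep=0ex]
\item[\rm(a)] The possible port values of a wire of type $l$ are exactly the families of nonnegative vectors whose $l$-th components all equal one number $x\ge0$, called the level.
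\item[\rm(b)] Every element of the cone of a cell has $D^{(3)}=WMW^T$ for some $2\times2$ matrix $M\succeq0$. It is determined by $M$, and its port values are $Mg_i$. Every entrywise nonnegative $M\succeq0$ with all $Mg_i\ge0$ occurs.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We must have $D^{(3)}=x\one\one^T$ with $x\ge0$. The equations \eqref{det} then say that $E^{(l)}_{ii}=-x/v_i$, which equals $x$ for $i\ne0$, and that $E^{(3-l)}$ vanishes at $0$ and $0'$. At a port $i$ we have $E^{(3-l)}_{ii}=(e_i-e_0)^TD^{(3-l)}(e_i-e_0)\ge0$. Conversely, any such choice gives $D^{(3-l)}\succeq0$, and $D^{(l)}\succeq0$ follows from ($\ast$) with $K=\{0\}$.

(b) The form of $D^{(3)}$ follows from $V_3=\ker W^T$. The equations \eqref{det} say that $E^{(l)}_{ii}=-(WMe_l)_i/v^l_i$, which gives the port values. Under the stated conditions on $M$, these numbers are nonnegative except possibly at the first coordinate. So ($\ast$) gives $D^{(l)}\succeq0$.
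\end{proof}

Next we connect triples. Take finitely many triples, called \emph{parts}, on disjoint sets of coordinates, and let $V$ be their direct sum. A \emph{tie} consists of a port $j$ of a cell, a coordinate $i$ of a part that is not a cell, and a factor $\gamma\notin\{0,-1\}$. We require different ties to use different coordinates, and each tie to satisfy the following condition.
\begin{itemize}
\item[(T)] The third subspace of the part containing $i$ has a vector $u$ with $u_i\ne0$ that vanishes at all other coordinates tied to the same cell.
\end{itemize}
If $i$ is a port of a wire, (T) holds with $u=e_i-e_0$. Let $R$ be the identity matrix, except that its principal submatrix on each tied pair $(i,j)$ is $\big(\begin{smallmatrix}1&1\\1&-\gamma\end{smallmatrix}\big)$. This matrix is symmetric and invertible. Put $\widetilde V_l=R^{-1}V_l$.

\begin{lemma}\label{lem:tie}
The cone $\cC(\widetilde V)$ consists of the triples $(RD^{(l)}R)_{l=1}^3$ in which $D$ is a direct sum of elements of the cones of the parts and $\pi_i=\gamma\pi_j$ for every tie. All tied coordinates are regular for $\widetilde V$, and untied regular coordinates remain regular.
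\end{lemma}
\begin{proof}
For a diagonal matrix $E$, the matrix $RER$ is zero off the diagonal except at tied pairs, where
\begin{equation}\label{mismatch}
(RER)_{ij}=E_{ii}-\gamma E_{jj}.
\end{equation}
Hence the stated triples belong to $\cC(\widetilde V)$.

Conversely, write an element of $\cC(\widetilde V)$ as $(RD^{(l)}R)_l$. Then $D\succeq0$ and $D^{(l)}V_l=0$, and $E^{(l)}=D^{(l)}-D^{(3)}$ is zero off the diagonal except possibly at tied pairs. Fix a tie and $l\in\{1,2\}$. Take $u$ from (T) and the vector $v^l$ of the cell. Since $D^{(l)}v^l=0$ and $D^{(3)}u=0$,
$$
0=u^TE^{(l)}v^l=-u_iE^{(l)}_{ij}.
$$
So $E^{(l)}$ is diagonal. The three subspaces of a part span its coordinate space, and \eqref{det} now shows that $D^{(3)}$ maps this space into itself. Thus $D$ is a direct sum over the parts, and \eqref{mismatch} gives $\pi_i=\gamma\pi_j$.

Finally, for each $l\in\{1,2,3\}$ the $l$-th subspace of the cell contains a vector $v$ with $v_j\ne0$. The entries $i$ and $j$ of $R^{-1}v$ are $\pm v_j/(1+\gamma)\ne0$. Untied entries are unchanged by $R^{-1}$.
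\end{proof}

A \emph{quadratic system} has nonnegative variables $x_1,\dots,x_m$ and constraints of the two forms
$$
x_b^2\le x_ax_c\qquad\hbox{and}\qquad x_b+x_d=x_a,
$$
where indices may coincide. Its size is the number of variables plus the number of constraints.

\begin{proposition}\label{prop:encode}
Given a quadratic system of size $s$, one can compute in polynomial time three integer positive semidefinite matrices of order $O(s)$, with positive diagonals, whose cone $\cC$ is linearly isomorphic to the solution set of the system. If each variable occurs in $O(1)$ constraints, the entries of the matrices are $O(1)$.
\end{proposition}
\begin{proof}
For each variable $x_a$, take a wire of type~1 and a wire of type~2, and denote their levels by $x_a$ and $x_a'$. Each wire gets one port for each tie made to it below. All ties have factor~1. Let $[a,b,c]$ denote a cell with four ports, tied as follows:
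$$
\begin{array}{l|cccc}
\hbox{label of the port}&e_1&e_2&e_1&e_2\\
\hbox{wire}&x_a&x_b&x_b'&x_c'\\
\hbox{resulting equation}&M_{11}=x_a&M_{12}=x_b&M_{21}=x_b'&M_{22}=x_c'
\end{array}
$$
The other component of each tie only fixes the free component of the value at the port of the wire.

We use a cell $[a,a,a]$ for each variable, which forces $x_a=x_a'$. For each constraint $x_b^2\le x_ax_c$ we use a cell $[a,b,c]$. For each constraint $x_b+x_d=x_a$ we use a cell $[a,b,b]$ with a fifth port, labeled $e_1-e_2$ and tied to the wire $x_d$. This port forces $M_{11}-M_{12}=x_d$.

By Lemmas~\ref{lem:parts} and~\ref{lem:tie}, the levels of any element of $\cC(\widetilde V)$ solve the system. They determine all the matrices $M$, hence all port values, and hence the element, in a linear way. Conversely, a solution gives entrywise nonnegative matrices $M\succeq0$, with $M(e_1-e_2)=(x_d,0)^T\ge0$ at each fifth port. By the same lemmas it comes from an element of $\cC(\widetilde V)$.

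All ports of wires are tied, so all coordinates are regular. Integer spanning sets for $\widetilde V$ are obtained by applying $2R^{-1}$ to those of the parts. If occurrences are bounded, there are only finitely many kinds of parts, and each coordinate meets spanning vectors from at most two parts. So the entries of the $S^{(l)}$ are bounded.
\end{proof}

To pass to $L>3$ classes, set $S^{(l)}=S^{(3)}$ for $l>3$. For $D\in\cC$, the diagonal matrix $D^{(l)}-D^{(3)}$ is annihilated by $S^{(3)}$, which has a positive diagonal. So $D^{(l)}=D^{(3)}$, and the cone is unchanged up to isomorphism. The same is true if $p$ is increased by appending an identity block to every $S^{(l)}$.

\subsection{A Doubly Exponential Example}\label{sec:double}
We apply the encoding to a homogeneous form of Khachiyan's repeated squaring.

\begin{theorem}\label{thm:double}
There are absolute constants $c,C>0$ with the following property. For all $p\ge C$ and $L\ge3$, there are positive semidefinite integer matrices $S^{(l)}$, with positive diagonals and $\|S^{(l)}\|_{\max}\le C$, such that for all $\lambda_1\ge0$ and $\lambda_2>0$ problem \eqref{model} is solvable and
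$$
\beta\ge\frac1{p\lambda_1+20\lambda_2\,2^{-2^{cp}}},\qquad\kappa^*\ge\frac{\beta^2}{2pL}.
$$
\end{theorem}
\begin{proof}
Consider the quadratic system
$$
\begin{array}{c}
b_k+b_k=h_k,\qquad b_k+b_k=h_{k+1},\qquad a_k^2\le h_ka_{k+1}\qquad(0\le k<N),\\[3pt]
a_0+a_0=h_0,\qquad a_N+a_N=a_N .
\end{array}
$$
Its size is $O(N)$, and each variable occurs in $O(1)$ constraints. Proposition~\ref{prop:encode} and the remarks after it give an instance of order $p$ with bounded entries and $N\ge cp$. The last constraint gives $a_N=0$. It follows that $a_{N-1}=\dots=a_0=0$, and then all variables vanish. Hence $\cC=\{0\}$, so $\nu>0$ at $\lambda_1=0$, and therefore at every $\lambda_1\ge0$.

The choice $h_k=1$, $b_k=1/2$, $a_k=\omega_k$ satisfies all constraints except the last. Choose the corresponding elements of the cones of the parts. In the cell of the last constraint, take $M=0$, and set the free components at the five ports tied to it equal to zero. Let $D$ be the direct sum, and put $\widetilde D^{(l)}=RD^{(\min\{l,3\})}R$.

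Then $\widetilde D\succeq0$ and $\langle S,\widetilde D\rangle=0$. Also $\tr\widetilde D\ge1$, because $R^2\succeq I$ and some wire has level~1. Only five ties are violated, each in one component and by the amount $\omega_N$. By \eqref{mismatch},
$$
\off{\widetilde D^{(1)}-\widetilde D^{(3)}}+\off{\widetilde D^{(2)}-\widetilde D^{(3)}}=10\,\omega_N .
$$
So the fusion term of $\cP(\widetilde D)$ is at most $20\lambda_2\omega_N$. Since $\off{A}\le p\,\tr A$ for $A\succeq0$, we obtain $\nu\le p\lambda_1+20\lambda_2\omega_N$. Propositions~\ref{prop:nu} and~\ref{prop:kappa} finish the proof.
\end{proof}

For $\lambda_1=0$, $\lambda_2=1$ and fixed $L\ge3$, Theorems~\ref{thm:upper} and~\ref{thm:double} place the worst case of $\log\log\kappa^*$ over such data between $\Omega(p)$ and $O(p\log p)$. The example also bears on positive $\lambda_1$. With $\lambda_2=1$, the lower bound on $\kappa^*$ keeps growing like $\lambda_1^{-2}$ until $\lambda_1$ is doubly exponentially small, although the limiting problem is solvable.

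Unequal variances are essential here. Suppose that all $S^{(l)}$ have the same diagonal, with entries at most $b$, and let $\widehat S$ be their mean. The matrices $Z^{(l)}=\sum_{k\le l}(\widehat S-S^{(k)})$ have zero diagonal and entries of modulus at most $2bL$. Summation by parts gives
$$
\sum_l\langle\widehat S,D^{(l)}\rangle=\langle S,D\rangle+\sum_{l<L}\langle Z^{(l)},D^{(l)}-D^{(l+1)}\rangle,
$$
and therefore $\nu\ge\min\{1,\lambda_2/(2bL)\}\,\lambda_{\min}(\widehat S)$. So standardizing each class reduces both solvability and the size of $\kappa^*$ to properties of the pooled matrix.

\subsection{Equivalence with Semidefinite Feasibility}
The semidefinite feasibility problem asks, for given symmetric integer matrices $A_0,\dots,A_m$ of order $n$, whether $A(x):=A_0+\sum_jx_jA_j\succeq0$ for some $x\in\Re^m$. We may assume that $m\ge1$ and $n\ge2$.

A quadratic system can express any homogeneous linear equation with integer coefficients at polynomial cost. One moves the negative terms to the other side, builds both sides by doubling and adding, and equates them with the help of a variable $o$ satisfying $o+o=o$. The new variables vanish when the old ones do. A quadratic system can also multiply exactly by $\omega_N$. For this we pair repeated squaring with its dual, an idea taken from \citet{tarasov}.

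\begin{lemma}\label{lem:pin}
Let $N\ge1$. For each $h\ge0$, the system
$$
2a_0=2b_N=h,\qquad a_k^2\le ha_{k+1},\quad b_k^2\le2c_kb_{k+1}\quad(0\le k<N),\qquad a_N+\sum_{k<N}c_k=b_0
$$
has a nonnegative solution, and every such solution has $a_N=\omega_Nh$. If $h=0$, all variables vanish.
\end{lemma}
\begin{proof}
If $h=0$, then $b_N=\dots=b_0=0$, and the remaining variables vanish in turn. Otherwise we may scale to $h=1$. Induction gives $a_N\ge\omega_N$. The inequality of arithmetic and geometric means gives $c_k+2\omega_k^2b_{k+1}\ge2\omega_kb_k$. Hence
$$
\sum_{k<N}c_k\ge\sum_{k<N}(2\omega_kb_k-2\omega_{k+1}b_{k+1})=b_0-\omega_N,
$$
so $a_N\le\omega_N$. A solution is given by $a_k=\omega_k$, $b_N=1/2$, $b_k=2\omega_kb_{k+1}$ and $c_k=\omega_kb_k$.
\end{proof}

One more part will carry a large matrix inequality. Let $B$ have the $r=n(n-1)$ rows $(e_j\pm e_k)^T$, $1\le j<k\le n$, so that $B^TB=2(n-1)I$. Put
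$$
H=(2nI_r-BB^T)^{-1}\succeq\frac{I_r}{2n},\qquad W=[I_r;-B^T],\qquad J=\Diag\Big(-\frac{I_r}{2n},\,I_n\Big).
$$
The \emph{matrix part} has $r+n$ coordinates and the subspaces
$$
V_1=\{0\},\qquad V_2={\rm range}\,[2nI_r;B^T],\qquad V_3=\ker W^T=\{[B\eta;\eta]\mid\eta\in\Re^n\}.
$$
It is a triple, because $W^T[2nI_r;B^T]=H^{-1}$ is invertible. For $\zeta=[u;y]\in\Re^r_+\times\Re^n_+$, define
$$
\Lambda(\zeta):=\Diag(y)-\frac1{2n}B^T\Diag(u)B .
$$
Every $Y\succeq0$ equals $\Lambda(\zeta)$ for some $\zeta\ge0$ with $\|\zeta\|_{\max}\le2n\|Y\|_{\max}$. To see this, give the row $(e_j-{\rm sign}(Y_{jk})e_k)^T$ the weight $2n|Y_{jk}|$ whenever $Y_{jk}\ne0$, give the other rows the weight zero, and take $y_j=\sum_k|Y_{jk}|$.

\begin{lemma}\label{lem:lmi}
Let $t\ge0$ and $\zeta\ge0$. The cone of the matrix part has an element with the values $\pi_i=J_{ii}(\zeta_i,t)^T$ if and only if
\begin{equation}\label{lmi}
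tWHW^T+J\,\Diag(\zeta)\succeq0 .
\end{equation}
Condition \eqref{lmi} implies $\Lambda(\zeta)\succeq0$. It holds whenever $\Lambda(\zeta)\succeq\epsilon I$ with $\epsilon>0$, $\|\zeta\|_{\max}\le z$, and $t\ge z+z^2/\epsilon$.
\end{lemma}
\begin{proof}
We have $(WHW^T+J)[2nI_r;B^T]=W-W=0$. Applying ($\ast$) to the first $r$ coordinates gives $WHW^T+J\succeq0$. If $E^{(2)}=tJ$, then $D^{(3)}-tWHW^T$ vanishes on $V_2$ and $V_3$ by \eqref{det}, and so is zero. With this $D^{(3)}$, the only remaining requirement is $D^{(1)}\succeq0$, which is \eqref{lmi}.

Put $U=\Diag(u)/(2n)$. At the vector $[B\eta+d;\eta]$, the quadratic form in \eqref{lmi} equals
$$
\eta^T\Lambda(\zeta)\eta-2d^TUB\eta+d^T(tH-U)d .
$$
Taking $d=0$ proves the second assertion. Under the hypotheses of the third, the form is at least
$$
\epsilon\|\eta\|^2-\frac{2z}{\sqrt{2n}}\|d\|\,\|\eta\|+\frac{t-z}{2n}\|d\|^2\ge0 .\qedhere
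$$
\end{proof}

\begin{theorem}\label{thm:sdp}
Fix $L\ge3$, $\lambda_1=0$ and $\lambda_2>0$. For positive semidefinite integer data with positive diagonals, deciding whether \eqref{model} has no solution is equivalent to semidefinite feasibility under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Unsolvability means that the rational affine space $\{D\in\cN\mid\tr D=1\}$ contains a positive semidefinite point. This gives one reduction.

For the other, let $A(\cdot)$ be given. We apply Proposition~\ref{prop:qe} twice, as in the bounds of \citet{porkolab}. Applied to $\{t\mid\exists x:\|x\|^2\le t,\ A(x)\succeq0\}$, it gives $N_1$ such that a feasible instance has a solution in the box $\mathcal B=\{x\mid\|x\|_{\max}\le1/\omega_{N_1}\}$. For an infeasible instance, the set $\{t\mid\exists x\in\mathcal B:A(x)+tI\succeq0\}$ has a positive least element, by compactness. The proposition gives $N_2$ such that this element exceeds $\omega_{N_2}$. Finally, put $z=2n(1+\sum_{j=0}^m\|A_j\|_{\max})$ and choose $N_3$ with
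$$
1/\omega_{N_3}\ge z+z^2/(\omega_{N_1}\omega_{N_2}).
$$
The numbers $N_1,N_2,N_3$ can be taken to be fixed polynomials in the input length.

By Lemma~\ref{lem:pin}, a quadratic system of polynomial size expresses the following relations among nonnegative variables $t,h,g,\epsilon,x_j^\pm,\zeta_i$:
\begin{equation}\label{sys}
\begin{array}{c}
h=\omega_{N_3}t,\qquad g=\omega_{N_1}h,\qquad\epsilon=\omega_{N_2}g,\qquad x_j^++x_j^-=h,\qquad\zeta_i^2\le t\cdot t,\\[4pt]
\Lambda(\zeta)=gA_0+\sum_{j=1}^m(x_j^+-x_j^-)A_j+\epsilon I .
\end{array}
\end{equation}
Build its wires, cells and ties as in Proposition~\ref{prop:encode}. Give the cell of the constraint $\zeta_i^2\le t\cdot t$ a fifth port, labeled $e_2$. Its value is $(\zeta_i,t)^T\ge0$. Tie it to coordinate $i$ of the matrix part, with factor $J_{ii}\in\{-1/(2n),1\}$. Condition (T) holds, since $B$ has no zero row and this cell has only one tie to the matrix part.

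All coordinates of the matrix part are tied, so all coordinates of the resulting triple are regular. Clearing denominators, we obtain admissible integer data in polynomial time. By Lemmas~\ref{lem:tie} and~\ref{lem:lmi} and the proof of Proposition~\ref{prop:encode}, we have $\cC\ne\{0\}$ if and only if the system has a nonzero solution satisfying \eqref{lmi}.

Suppose that such a solution exists. Then $t>0$, since $t=0$ forces all variables to vanish. The point $x=(x^+-x^-)/g$ lies in $\mathcal B$, and $A(x)+\omega_{N_2}I=\Lambda(\zeta)/g\succeq0$. By the choice of $N_2$, the instance $A(\cdot)$ is feasible.

Conversely, let $A(x)\succeq0$ with $x\in\mathcal B$. Take $h=1$, which fixes $t$, $g$ and $\epsilon$, and take $x_j^\pm=(1\pm gx_j)/2$. Choose $\zeta\ge0$ with $\Lambda(\zeta)=gA(x)+\epsilon I$ and $\|\zeta\|_{\max}\le z$. Since $t\ge z+z^2/\epsilon$, both \eqref{sys} and \eqref{lmi} hold.
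\end{proof}

\section{Lower Bounds for the Regularized Proximal Point Algorithm}
Algorithm~1 of \citet{zhang} is an inexact proximal point method \citep{rockafellar} for $\cT$. It chooses $X^{k+1}$ and then sets
$$
\Theta^{k+1}={\rm Prox}_{\sigma_k\cP}\big(\Theta^k+\sigma_k(X^{k+1}-S)\big),\qquad\Omega^{k+1}={\rm Prox}_{-\sigma_k\log\det}\big(\Omega^k-\sigma_kX^{k+1}\big).
$$
Its stopping criterion (A) requires $\|X^{k+1}-X^k+\sigma_k(\Theta^{k+1}-\Omega^{k+1})\|\le\varepsilon_k$, with summable $\varepsilon_k$. Consequently, the iterates $w^k=(\Theta^k,\Omega^k,X^k)$ satisfy
\begin{equation}\label{ppa}
\|w^{k+1}+\sigma_k\Delta^{k+1}-w^k\|\le\varepsilon_k\qquad\hbox{for some }\Delta^{k+1}\in\cT(w^{k+1}).
\end{equation}

\begin{theorem}\label{thm:ppa}
Let \eqref{model} be solvable, and put $s_k=\sum_{j<k}\sigma_j$.
\begin{itemize}[itemsep=0ex]
\item[\rm(a)] For each $0<\kappa<\kappa^*$, there are points $w^0\ne\bw$ arbitrarily close to $\bw$ from which the exact iteration ($\varepsilon_k=0$) satisfies $\|w^k-\bw\|\ge(1-s_k/\kappa)\|w^0-\bw\|$ for all $k$ and all choices of the $\sigma_j$.
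\item[\rm(b)] From any starting point, the iteration under criterion {\rm(A)} satisfies
$$
\|\Theta^k\|\le r_0+\sum_{j<k}\varepsilon_j+\sqrt{2pLs_k},\qquad r_0:=\|(\Theta^0,\Omega^0,X^0-S)\| .
$$
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since \eqref{eb} fails for $\kappa$, there are pairs $\Delta^0\in\cT(w^0)$ with $\|\Delta^0\|$ arbitrarily small and $\|w^0-\bw\|>\kappa\|\Delta^0\|$. These points approach $\bw$, because $\kappa^*<\infty$. Monotonicity gives $\langle\Delta^k-\Delta^{k+1},\sigma_k\Delta^{k+1}\rangle\ge0$, so $\|\Delta^k\|$ is nonincreasing. Thus $\|w^k-w^0\|\le s_k\|\Delta^0\|\le(s_k/\kappa)\|w^0-\bw\|$.

(b) Let $w^\circ=(0,0,S)$ and $r_k=\|w^k-w^\circ\|$. For every $\Delta\in\cT(w)$, direct expansion gives
$$
\langle\Delta,w-w^\circ\rangle=\cP(\Theta)+\langle S,\Omega\rangle-pL\ge-pL .
$$
By \eqref{ppa}, $r_{k+1}^2\le(r_k+\varepsilon_k)r_{k+1}+pL\sigma_k$. Hence $r_{k+1}^2\le(r_k+\varepsilon_k)^2+2pL\sigma_k$. By induction, $r_k$ obeys the stated bound, and $\|\Theta^k\|\le r_k$.
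\end{proof}

On the instances of Theorem~\ref{thm:sparse}(b), part (a) shows that halving the error can require $s_k=\Omega(p^2/\lambda_1^2)$, even with exact subproblem solutions and an arbitrarily good warm start. Part (b) yields an exponential bound on the number of iterations.

\begin{corollary}\label{cor:ppa}
Take the instances of Theorem~\ref{thm:double} with $L=3$, $\lambda_1=0$ and $\lambda_2=1$. Fix $K\ge1$, and suppose that rPPA is run under criterion {\rm(A)} with
$$
r_0+\sum_j\varepsilon_j\le2^{p^K}\qquad\hbox{and}\qquad\sigma_k\le2^{(p+k)^K}\quad\hbox{for all }k .
$$
If $p$ is sufficiently large in terms of $K$, then $\|\Theta^k-\bT\|>\|\bT\|/2$ for all $k\le2^{cp/(2K)}$.
\end{corollary}
\begin{proof}
For these $k$, Theorem~\ref{thm:ppa}(b) gives $\|\Theta^k\|\le2^{O(2^{cp/2})}$, with an implied constant depending on $K$. On the other hand, $\|\bT\|\ge2^{2^{cp}}/20$.
\end{proof}

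The hypotheses cover identity starting matrices, any fixed summable sequence of tolerances, and any fixed geometric rule for $\sigma_k$. They do not cover faster rules such as $\sigma_{k+1}=\sigma_k^2$.

\section{Conclusion}
We have shown how far the error bound behind the linear convergence of rPPA can be made quantitative. For correlation matrices and $0<\lambda_1\le1/10$, the order $p^2/\lambda_1^2$ is best possible, and neither the number of classes nor the fusion parameter changes it. Without the sparsity penalty, two classes admit a polynomial-time solvability test and a singly exponential constant. Three classes with unequal variances already give doubly exponential constants, and a polynomial-time solvability test for them would decide semidefinite feasibility. It remains open whether the factor $\log p$ between Theorems~\ref{thm:upper}(a) and~\ref{thm:double} can be removed.

\end{document}
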